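\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\bm x}
\newcommand{\bb}{\bm\beta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}
\title{Private Quantile Regression with Distributed Features: Minimax Rates on Every Network with at Most Two Colluding Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear quantile regression when the features of $n$ individuals are split among $m$ machines that communicate over the private links of a network. Each machine's records must be $(\epsilon,\delta)$-differentially private against coalitions of other machines, which follow the protocol but are computationally unbounded. The dimension and $m$ are fixed, the features are bounded, the conditional error density is Lipschitz, $\epsilon\le1$, and $\delta\le1/n$. When at most $t\le2$ machines collude, we determine the minimax error over all interactive protocols, up to a constant factor, on every connected network. Let $\nu$ be the largest number of disjoint sets of machines that each have at most $t$ outside neighbors. The error is $\min\{1,n^{-1/2}+(n\epsilon)^{-1}\}$ if $\nu=1$. Otherwise it is $(1+\log N)/\sqrt N$, where $N=\max\{1,n\epsilon^{2(\nu-1)}\}$. For $t=1$ and $m\ge3$, $\nu$ counts the leaf blocks of the network, so it equals $1$, $2$ and $m-1$ on the Circle, the Line and the Star. For arbitrary coalitions we give upper and lower bounds that match on every tree, and on every network when $\epsilon$ is fixed. In particular, root-$n$ estimation at fixed $\epsilon$ is possible if and only if $\nu=1$. In that case we obtain private Wald inference without assuming independence across machines.
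\end{abstract}
\end{frontmatter}

\section{Introduction}

Clinics, firms and public agencies often record different variables about the same people. Such data are called feature-distributed. A joint analysis is valuable, but the holders may not pool their records, and there may be no center that all of them trust. They must then exchange messages with their neighbors in a network, in a way that reveals little about any individual.

\citet{Xiao} brought this setting to the quantile regression (QR) model of \citet{KB},
\begin{equation}\label{model}
y_i=\sum_{j=1}^m\bx_{ij}^\top\bb_{0,j}+e_i,\qquad \PP(e_i\le0\mid\bx_i)=\tau,\qquad i=1,\dots,n.
\end{equation}
Machine $j$ stores the features $\bx_{ij}\in\mathbb R^{p_j}$, and all machines know the responses. They proposed a decentralized gradient method, added noise with the aim of differential privacy \citep{Dwork}, and built confidence intervals under a block-diagonal assumption on the features. In their analysis the network affects the speed of convergence but not the order of the final error. This leaves a basic question open: \emph{how accurate can private quantile regression be on a given network?}

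The existing statistical theory concerns two holders or public messages. \citet{McG} showed that two parties cannot compute a private inner product as accurately as a trusted curator. \citet{CAC} found minimax rates for a correlation split between two servers. \citet{ACC} treat two-server linear regression, including its dependence on dimension, for non-interactive and two-message protocols. For many holders, \citet{KOV} study one bit per party, and \citet{AG} study components that are privatized record by record. None of these models has a network whose links hide messages from the other holders.

Private links are central to secure computation. Every function can be computed securely against $t$ curious machines exactly when $m>2t$ and the network is $(t+1)$-connected \citep{BGW,CK,DDWY}. Exact computation on less connected networks is studied by \citet{BJLM} and \citet{Beimel}. Differential privacy against coalitions goes back to \citet{BNO}, and \citet{CB} and \citet{SBR} exploit the network for averaging and for sample-distributed learning. These works do not say how much statistical accuracy is lost with distributed features when secure computation is impossible.

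We make three contributions, all for fixed $m$ and $p=\sum_jp_j$, under conditions C1)--C3) below and for $\epsilon\le1$, $\delta\le1/n$.

First, we find the minimax rate on every connected network when at most two machines collude. Call a set of machines \emph{exposed} if its outside neighbors may collude, and let $\nu$ be the largest number of disjoint exposed sets. If $\nu=1$, the rate is that of a trusted curator. If $\nu\ge2$, the effective sample size is $N=n\epsilon^{2(\nu-1)}$ and, for $N\ge2$, the rate is $\log N/\sqrt N$. The logarithm is necessary. Without collusion and with $m\ge3$, $\nu$ is the number of leaf blocks. A Line then has the rate of two machines, whereas every added leaf of a Star costs a factor $\epsilon^2$ in effective sample size.

Second, we give a protocol and a lower bound for every network and every family of coalitions. They match on all trees, and in general they differ at most in the power of $\epsilon$ in the effective sample size. The lower bound allows any number of rounds and messages that depend on all of a machine's records.

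Third, we settle when root-$n$ inference is possible at a fixed privacy level. If $\nu=1$, a private estimator has the limit law of the pooled QR estimator, and its covariance can be estimated with no block-diagonal assumption. If $\nu\ge2$, uniformly valid confidence regions need diameter of order at least $\log n/\sqrt n$ in the worst case, even with independent features.

Section~\ref{sec:main} presents the protocol and the main results. Section~\ref{sec:ex} evaluates them on common networks, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Methodology and Main Results}\label{sec:main}

\subsection{Notations and Preliminary}

We write $\|\cdot\|$ for the Euclidean norm and $I_{(\cdot)}$ for an indicator. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m,p,\tau$ and the constants in C2)--C3). Throughout, $0<\epsilon\le1$.

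\begin{enumerate}
\item[C1)] The network is a connected undirected graph $G$ on $V=\{1,\dots,m\}$, with $m\ge2$ and every $p_j\ge1$. The family $\cA$ of possible coalitions consists of proper subsets of $V$. It contains all singletons and is closed under taking subsets.
\item[C2)] The records are i.i.d., $\bx\in[-1,1]^p$, $\bm\Sigma=\E\bx\bx^\top\succeq\sigma_l\bm I$, and $\|\bb_0\|\le R$.
\item[C3)] The error has a conditional density $f(\cdot\mid\bx)$ that is bounded by $\overline f$, is $l_f$-Lipschitz, and satisfies $f(0\mid\bx)\ge\underline f$.
\end{enumerate}
Let $\cP$ be the class of laws satisfying \eqref{model}, C2) and C3). So that $\cP$ contains our test distributions, we take $0<\sigma_l\le1/3$, $R\ge2$, $\overline f\ge1$, $l_f\ge1$ and $0<\underline f\le\min(\tau,1-\tau)/16$. We write $\cA_t$ for the family of all sets of at most $t$ machines, $1\le t<m$.

A \emph{protocol} is a finite sequence of messages, sent along links in a fixed order. Each message takes finitely many values. It is a function of the responses, the sender's features, the sender's private randomness, and the messages the sender has received. There is no limit on the number or length of messages. At the end, the \emph{output} is relayed over every link. The \emph{view} of a set of machines consists of their randomness and all messages they send or receive.

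\begin{definition}
A protocol is $(\epsilon,\delta)$-private against $\cA$ if, for every $Z\in\cA$, every $j\notin Z$, all datasets $\mathcal D,\mathcal D'$ that differ in a single $\bx_{ij}$, and every event $E$,
\[
\PP_{\mathcal D}(\mathrm{view}_Z\in E)\le e^\epsilon\,\PP_{\mathcal D'}(\mathrm{view}_Z\in E)+\delta .
\]
\end{definition}

Machines follow the protocol, and no computational assumption is made. The family $\cA_{m-1}$ requires everything that leaves a machine to be private. This is the local privacy of \citet{Xiao}, applied to the whole run. The minimax risk is
\[
\cR=\inf\ \sup_{P\in\cP}\E_P\|\hat\bb-\bb_0\|,
\]
where the infimum is over private protocols with output $\hat\bb$.

For $K\subseteq V$, let $\partial K$ be the set of machines outside $K$ with a neighbor in $K$. A set is \emph{connected} if it induces a connected subgraph. A family of sets is \emph{intersecting} if every two members meet.

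\begin{definition}\label{def:nu}
A nonempty set $K\subseteq V$ is \emph{exposed} if $\partial K\in\cA$. Let $\nu$ be the largest number of pairwise disjoint exposed sets.

A \emph{cover} consists of intersecting families $\cJ_0,\cJ_1,\dots,\cJ_q$ of connected exposed sets and weights $w_1,\dots,w_q>0$, such that every connected exposed set $K$ satisfies
\[
K\in\cJ_0\qquad\text{or}\qquad\sum_{c\ge1:\,K\in\cJ_c}w_c\ge1 .
\]
Let $\gamma$ be the least total weight $\sum_{c\ge1}w_c$ of a cover.
\end{definition}

Components of an exposed set are exposed, and an intersecting family contains at most one of any two disjoint sets. Hence $\gamma\ge\nu-1$. If $\nu=1$, a single family $\cJ_0$ suffices and $\gamma=0$. Our rates are
\begin{equation}\label{rate}
r_0=\min\Big\{1,\frac1{\sqrt n}+\frac1{n\epsilon}\Big\},\qquad
r_a=\frac{1+\log N_a}{\sqrt{N_a}},\quad N_a=\max\{1,n\epsilon^{2a}\}\quad(a\ge1).
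\end{equation}

\subsection{Decentralized Private Quantile Regression}

Fix a cover of weight $\gamma$. For each $c$, the machines can jointly simulate a \emph{server} $c$. It receives an input from each machine, publishes an output, and reveals nothing else to $V\setminus K$ for any $K\in\cJ_c$. This follows from the theorem of \citet{HM}; see Lemma~\ref{lem:server}. A machine does not know which servers are safe from the actual coalition. It therefore splits its input among all of them, as in multi-server aggregation \citep{Prio}.

We use the servers to estimate the population gradient
\[
\bm g(\bb)=\E\big[\bx\{I_{(y\le\bx^\top\bb)}-\tau\}\big].
\]
Put $A=R\sqrt p+1$. Machine 1 sets $\bar y=y$ if $|y|\le A$, and otherwise $\bar y=\mathrm{sgn}(y)(A+U)$ with $U$ uniform on $[0,1]$. When $|\bx^\top\bb|\le A$, this leaves the indicator unchanged. Moreover, $u=\bx^\top\bb-\bar y$ lies in $[-W,W]$, where $W=2A+1$, and has conditional density at most $\overline f$.

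Server 0 releases \emph{noisy averages} by the geometric mechanism \citep{GRS}. Given $v_1,\dots,v_b\in[-1,1]$, it rounds each $nv_i$ to an integer and sums them. It adds integer noise with probabilities proportional to $\alpha^{|z|}$, where $\alpha\in[e^{-\epsilon/(2n)},e^{-\epsilon/(4n)}]$ is rational. It then clips to $[-nb,nb]$ and divides by $nb$. Changing one $v_i$ changes the output probabilities by a factor of at most $\alpha^{-2n}\le e^\epsilon$. The root mean squared error relative to $b^{-1}\sum_iv_i$ is $O\{1/n+1/(b\epsilon)\}$.

If $\gamma=0$, there is only server 0. The machines give it their features and $\bar y$, rounded to multiples of $1/n$. It estimates coordinate $k$ of $\bm g(\bb)$ by the noisy average of $x_k\{I_{(\bar y\le\bx^\top\bb)}-\tau\}$ over a batch of rounded records.

If $\gamma\ge1$, we turn the indicator into a sum of phases, using random Fourier features \citep{RR}. Truncate the Fourier series of $I_{(u\ge0)}-\tau$ on $[-W,W]$:
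\begin{equation}\label{psi}
\psi(u)=\frac12-\tau+\frac2\pi\sum_{\kappa\text{ odd},\ \kappa\le N_\gamma}\frac{\sin(\pi\kappa u/W)}{\kappa}=\Lambda\,\E\cos(\omega u+\vartheta).
\end{equation}
Here $\Lambda\lesssim1+\log N_\gamma$ is the sum of the absolute coefficients, and $(\omega,\vartheta)$ selects a term with probability proportional to its absolute coefficient. Let $M=4n$. For $c\ge1$, choose a rational $\lambda_c\in[\epsilon^{w_c}/4,\epsilon^{w_c}/3]$ and define noise on $\Z_M$ by
\begin{equation}\label{noise}
\PP(\zeta^{(c)}=z)=\frac{1+\lambda_c\,\mathrm{sgn}\cos(2\pi z/M)}{M},\qquad
\bar\lambda=\prod_{c=1}^q\E\cos\frac{2\pi\zeta^{(c)}}M .
\end{equation}

\begin{algo}[Coordinate $k$ of the gradient, from a batch of records]\label{alg}\leavevmode
\begin{enumerate}
\item For each record $i$, machine 1 draws and publishes $(\omega_i,\vartheta_i)$. The owner of feature $k$ privately draws a sign $\sigma_i$ whose mean is that feature's value.
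\item Machine $j$ forms the phase $\omega_i\bx_{ij}^\top\bb_j$. Machine 1 adds $\vartheta_i-\omega_i\bar y_i$, and the owner of feature $k$ adds $\pi I_{(\sigma_i=-1)}$. Each phase is rounded to $2\pi z_{ij}/M$ with $z_{ij}\in\Z_M$.
\item Machine $j$ draws shares $z_{ij}^{(0)},\dots,z_{ij}^{(q)}\in\Z_M$ uniformly subject to having sum $z_{ij}$, and gives share $c$ to server $c$.
\item Each server $c\ge1$ publishes $o_i^{(c)}=\sum_jz_{ij}^{(c)}+\zeta_i^{(c)}$, with fresh noise \eqref{noise}.
\item Server 0 publishes the noisy average of $\cos\{2\pi(\sum_jz_{ij}^{(0)}+\sum_{c\ge1}o_i^{(c)})/M\}$. The estimate $\hat g_k$ is this average times $\Lambda/\bar\lambda$.
\end{enumerate}
\end{algo}

The estimator is projected gradient descent with growing batches. The constants $\eta>0$ and $\varrho\in(0,1)$ are fixed in \eqref{contract}. Put $b_\ell=\lfloor(1-\varrho)\varrho^\ell n/p\rfloor$, and let $T$ be the number of $\ell\ge0$ with $b_\ell\ge1$. Start at $\bb=\bm0$. For $\ell=T-1,\dots,0$, estimate each coordinate of $\bm g(\bb)$ from $b_\ell$ unused records, and replace $\bb$ by the projection of $\bb-\eta\hat{\bm g}$ onto the ball of radius $R$.

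\begin{theorem}\label{th:up}
Assume C1)--C3). This protocol is $(\epsilon,0)$-private against $\cA$, and
\[
\sup_{P\in\cP}\big(\E_P\|\hat\bb-\bb_0\|^2\big)^{1/2}\lesssim r_\gamma .
\]
\end{theorem}

The signal is attenuated once per noisy server. One server can protect many machines, which is how the topology enters the rate.

\subsection{The Cost of Differential Privacy}

\begin{theorem}\label{th:low}
Assume C1)--C3) and $\delta\le1/n$. There are two laws in $\cP$ whose coefficient vectors are at distance at least $c\,r_{\nu-1}$, such that the two output distributions of every $(\epsilon,\delta)$-private protocol are within total variation distance $1/2$. Consequently, every private estimator has error at least $c\,r_{\nu-1}/2$ with probability at least $1/4$ under one of them.
\end{theorem}

In both laws the features are independent and uniform, and $\bm H=\E\{f(0\mid\bx)\bx\bx^\top\}$ is diagonal. The block-diagonal condition of \citet{Xiao} therefore does not reduce the cost of privacy.

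For $\nu\ge2$, the proof places one feature in each of $\nu$ disjoint exposed sets. It moves the conditional quantile by a perturbation that is invisible when any one of these features is omitted. Frequency $\kappa$ of the perturbation contributes $1/\kappa$ to the shift, while the information in a private transcript does not grow with the number of frequencies used. This produces the logarithm, which is related to the one in the norm of triangular truncation \citep{KP}.

It remains to compare $\gamma$ with $\nu-1$. A \emph{block} of $G$ is a maximal connected subgraph with no cut vertex of its own. A \emph{leaf block} contains at most one cut vertex of $G$.

\begin{proposition}\label{prop}
Assume C1).
\begin{enumerate}
\item[(a)] We have $\gamma=\nu-1$ if $\cA=\cA_1$, if $\cA=\cA_2$, if $G$ is a tree, or if $\nu\in\{1,m\}$.
\item[(b)] For $\cA_t$, we have $\gamma\le t\nu-1$. Also, $\nu=1$ if and only if $m>2t$ and no set of at most $t$ machines disconnects $G$.
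\item[(c)] For $\cA_1$ and $m\ge3$, $\nu$ is the number of leaf blocks.
\item[(d)] For $\cA_t$ on the complete network, $\nu=\lfloor m/(m-t)\rfloor$ and $\gamma\le(m-1)/(m-t)$.
\end{enumerate}
\end{proposition}

Combining these statements gives our main result.

\begin{theorem}\label{th:main}
Assume C1)--C3), $0<\epsilon\le1$ and $0\le\delta\le1/n$. Then $r_{\nu-1}\lesssim\cR\lesssim r_\gamma$. On every connected network with $\cA=\cA_1$ or $\cA=\cA_2$, and in the other cases of Proposition~\ref{prop}(a),
\[
\cR\asymp r_{\nu-1}.
\]
For every network and every $\cA$, if $\epsilon$ is fixed and $n\to\infty$, then $\cR$ has order $n^{-1/2}$ when $\nu=1$ and order $n^{-1/2}\log n$ when $\nu\ge2$.
\end{theorem}

\begin{remark}
Theorems 3 and 4 of \citet{Xiao} state that $O(\log n)$ locally private iterations achieve error $1/(\epsilon\sqrt n)$, up to logarithms, in fixed dimension. By composition and Theorem~\ref{th:low}, no protocol can do this over $\cP$ when $m\ge3$: take $\cA_{m-1}$ and $\epsilon=n^{-1/(2m)}$. The discrepancy lies in the privacy claim. Their noise is multiplied by the local design matrix, so the first transmitted vector lies in its column space. With one feature per machine, that vector reveals the feature column up to scale.
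\end{remark}

\begin{remark}
Only machine 1 uses the responses in our protocol. If it alone stores them, the proof of Theorem~\ref{th:up} protects the pair $(\bx_{i1},y_i)$. The lower bound also applies to this harder problem, so Theorem~\ref{th:main} holds with a private response.
\end{remark}

\subsection{Feature-Distributed Inference}

\begin{theorem}\label{th:inf}
Assume C1)--C3) and fix $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\nu=1$, there are $(\epsilon,0)$-private protocols with output $(\hat\bb,\hat{\bm V})$ such that, along every sequence of laws in $\cP$,
\[
\hat{\bm V}-\tau(1-\tau)\bm H^{-1}\bm\Sigma\bm H^{-1}\stackrel p\to\bm0,\qquad
\sqrt n\,\hat{\bm V}^{-1/2}(\hat\bb-\bb_0)\stackrel d\to N(\bm0,\bm I).
\]
\item[(b)] If $\nu\ge2$ and $\delta\le1/n$, every $(\epsilon,\delta)$-private confidence region with coverage at least $0.9$ over $\cP$ has worst-case expected diameter at least $c\,r_{\nu-1}$, which has order $\log n/\sqrt n$.
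\end{enumerate}
\end{theorem}

Part (a) estimates the cross-machine blocks of $\bm H$ and $\bm\Sigma$, which \citet{Xiao} assume to be zero. By part (b) and Proposition~\ref{prop}(b), the classical condition for computing \emph{all} functions securely is already necessary for root-$n$ inference in this one model.

\section{Impact of Network Topology}\label{sec:ex}

Table~\ref{tab} evaluates Theorem~\ref{th:main} on the Star, Line and Circle networks considered by \citet{Xiao}, and on the complete network.

\begin{table}[h]
\centering
\caption{Minimax rates for $m\ge5$, in the notation of \eqref{rate}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Network & No collusion ($t=1$) & Pairs ($t=2$) & All others ($t=m-1$)\\
\midrule
Complete & $r_0$ & $r_0$ & $r_{m-1}$\\
Circle & $r_0$ & $r_{m-1}$ & $r_{m-1}$\\
Line & $r_1$ & $r_{m-1}$ & $r_{m-1}$\\
Star & $r_{m-2}$ & $r_{m-2}$ & $r_{m-1}$\\
\bottomrule
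\end{tabular}
\end{table}

Take $m=15$ and no collusion. As $\epsilon\to0$, the sample size needed for a small fixed error has order $\epsilon^{-1}$ on the Circle, $\epsilon^{-2}$ on the Line and $\epsilon^{-26}$ on the Star. The Circle mixes slowly, yet it has the same rate as the complete network. Adding the one link that closes the Line removes both the logarithm and the factor $1/\epsilon$ from the root-$n$ term.

The ranking changes when pairs may collude. Every machine of the Circle or the Line is then exposed. The center of the Star is not, so the Star becomes the best of the three.

\section{Conclusion}\label{sec:con}

Under C1)--C3), with $\epsilon\le1$, $\delta\le1/n$ and at most two colluding machines, the number of disjoint exposed sets determines the minimax rate of private feature-distributed QR on every network. For arbitrary coalitions, the same number decides whether root-$n$ inference is possible.

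We have not determined the power of $\epsilon$ when $\gamma>\nu-1$. On the complete network with $m=5$ and $t=3$, for example, our bounds are $r_1$ and $r_2$. We also do not address growing dimension, communication cost, or machines that deviate from the protocol.

\appendix

\section{Proof of Theorem \ref{th:up}}

We use the following theorem of \citet{HM}; \citet{Maurer} gives a short proof. \emph{Suppose every pair of machines has a private link. Let $\mathcal Z$ be a family of proper subsets of $V$, no two of which have union $V$. For every function of finite-valued inputs, there is a protocol that gives its value to all machines, such that the law of the view of each $Z\in\mathcal Z$ depends only on the inputs of $Z$ and on that value.}

\begin{lemma}\label{lem:server}
Let $\cJ$ be an intersecting family of nonempty connected sets. Every randomized map with finite-valued inputs, finite-valued public output and rational probabilities can be evaluated on $G$ with the following property. For each $K\in\cJ$, the conditional law of the view of $V\setminus K$, given all inputs and the output, depends only on the inputs of $V\setminus K$ and the output.
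\end{lemma}

\begin{proof}
Write the map as a function of the inputs and a uniform seed in some $\Z_Q$. Let the seed be the sum of uniform elements supplied by all machines. It is independent of the elements supplied by $V\setminus K$. The family $\{V\setminus K:K\in\cJ\}$ satisfies the hypothesis of the cited theorem, which proves the lemma on the complete network.

On $G$, replace each message from $j$ to $j'$, encoded in a finite cyclic group, by a masked sum. Machine $j$ contributes the message, $j'$ contributes a uniform pad, and the others contribute zero. Each link carries a fresh uniform key, which one endpoint adds to its contribution and the other subtracts. All masked contributions are relayed to everyone, and $j'$ subtracts its pad from their total.

The keys on a spanning tree of $K$ make the masked contributions of $K$ uniform subject to their sum. So $V\setminus K$ learns only the total contribution of $K$. This total is uniform if $j'\in K$. Otherwise it is zero or is a message addressed to $V\setminus K$. Hence the view on $G$ can be simulated from the view on the complete network.
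\end{proof}

\noindent\textbf{Privacy.}
Fix $Z\in\cA$, $j\notin Z$, and two datasets that differ in $\bx_{ij}$. Let $K$ be the component of $G-Z$ containing $j$. It is connected and exposed, and $Z\subseteq V\setminus K$. Put $\cH=\{0\}$ if $K\in\cJ_0$, and $\cH=\{c\ge1:K\in\cJ_c\}$ otherwise.

Consider an ideal view made of all published values, the local draws and server inputs of the machines other than $j$, and the inputs of $j$ to servers outside $\cH$. Randomness used inside the server simulations is excluded. By Lemma~\ref{lem:server}, the view of $V\setminus K$ is obtained from the ideal view by a randomized map that is the same for both datasets.

Record $i$ is used in at most one batch. In every other batch, the conditional law of the ideal view given the past is the same for both datasets. If $\gamma=0$, the remaining batch changes one entry of a noisy average, and we are done.

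Let $\gamma\ge1$. Condition on all rounded phases other than $z_{ij}$. It suffices to compare two fixed values of $z_{ij}$, since a likelihood ratio bound for all such pairs passes to mixtures. The shares sent outside $\cH$ are uniform and independent of $z_{ij}$; condition on them too.

If $\cH=\{0\}$, the values published in step 4 do not depend on $z_{ij}$. Step 5 changes one entry of a noisy average, so the likelihood ratio is at most $e^\epsilon$.

Otherwise, $(o_i^{(c)})_{c\in\cH}$ is uniform subject to its sum. This sum equals $z_{ij}+\sum_{c\in\cH}\zeta_i^{(c)}$ plus known terms. The function $\mathrm{sgn}\cos(2\pi z/M)$ has mean zero and is bounded by one. So the convolution of the laws \eqref{noise} over $c\in\cH$ takes values in $[(1-\lambda)/M,(1+\lambda)/M]$, where
\[
\lambda=\prod_{c\in\cH}\lambda_c\le\epsilon/3 .
\]
The likelihood ratio is at most $(1+\lambda)/(1-\lambda)\le e^\epsilon$. Step 5 uses only quantities in the ideal view and fresh noise. This proves privacy.

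\medskip\noindent\textbf{Accuracy.}
The error never exceeds $2R$. We may therefore assume $n\epsilon\ge1$ when $\gamma=0$, and $n\epsilon^{2\gamma}\ge1$ when $\gamma\ge1$. We claim that, for $\|\bb\|\le R$, a batch of size $b\le n$ gives
\begin{equation}\label{graderr}
\big(\E|\hat g_k-g_k(\bb)|^2\big)^{1/2}\lesssim(n/b)\,r_\gamma .
\end{equation}
If $\gamma=0$, rounding changes the indicator with probability $O(1/n)$. The error is then $O\{b^{-1/2}+(b\epsilon)^{-1}\}$, which gives \eqref{graderr}.

Let $\gamma\ge1$. The unrounded phases of a record have a sum whose cosine is $\sigma_i\cos(\omega_iu_i+\vartheta_i)$, with mean $\E\{x_k\psi(u)\}/\Lambda$. The noises \eqref{noise} are independent and symmetric, so they multiply the mean cosine by $\bar\lambda$. Since $|\cos|\ge\cos^2$, we have $\bar\lambda\ge\prod_c(\lambda_c/2)\gtrsim\epsilon^\gamma$. By Parseval's identity and the bounded density of $u$, we have $|\E\{x_k\psi(u)\}-g_k(\bb)|\lesssim N_\gamma^{-1/2}$. Adding the errors from sampling, geometric noise and rounding, the left side of \eqref{graderr} is at most a constant times
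\[
N_\gamma^{-1/2}+\frac{\Lambda}{\epsilon^\gamma}\Big(\frac1{\sqrt b}+\frac1{b\epsilon}+\frac1n\Big).
\]
Since $n\epsilon^2\ge1$, this proves \eqref{graderr}.

Let $F$ be the conditional distribution function of the error. By C3), $f(v\mid\bx)\ge\underline f/2$ for $|v|\le\underline f/(2l_f)$. Hence $v\{F(v\mid\bx)-\tau\}\ge cv^2$ for $|v|\le2R\sqrt p$. For $\|\bb\|\le R$ and some constant $\mu>0$, it follows that
\[
\langle\bm g(\bb),\bb-\bb_0\rangle\ge\mu\|\bb-\bb_0\|^2,\qquad\|\bm g(\bb)\|\le\overline fp\|\bb-\bb_0\| .
\]
With $\eta=\mu/(\overline fp)^2$, there is thus a constant $\varrho\in(0,1)$ such that
\begin{equation}\label{contract}
\|\bb-\eta\bm g(\bb)-\bb_0\|\le\varrho^2\|\bb-\bb_0\| .
\end{equation}
The batches use at most $n$ records, $n/b_\ell\lesssim\varrho^{-\ell}$ for $\ell<T$, and $\varrho^T\lesssim1/n$. Projection does not increase the distance to $\bb_0$. By \eqref{graderr}, \eqref{contract} and Minkowski's inequality, the final root mean squared error is at most
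\[
R\varrho^{2T}+C\sum_{\ell\ge0}\varrho^{2\ell}\varrho^{-\ell}r_\gamma\lesssim r_\gamma .
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{th:low}}

Let all features be independent and uniform on $[-1,1]$. Put $f_*=\min(\tau,1-\tau)/8$. Let $f_0$ equal $f_*$ on $[-4,4]$ and decrease to zero on each side by a squared-cosine taper. Choose the taper lengths so that the two half-lines have masses $\tau$ and $1-\tau$. Both lengths are at least 8. Thus $f_0$ is $f_*$-Lipschitz, and $\sqrt{f_0}$ is Lipschitz with compact support. Let $F_0$ be its distribution function.

\subsection{The case $\nu=1$}

Let $\xi$ be a feature of machine 1. Compare $y=\Delta\xi+e$ with $y=-\Delta\xi+e$, where $e\sim f_0$ is independent of $\bx$. The Hellinger distance for one record is $O(\Delta)$. So the two samples are within total variation distance $C\sqrt n\Delta$.

By symmetry of $\xi$, the response and the other features have the same joint law in both models. The samples can therefore be coupled to differ only in values of $\xi$, and in $O(n\Delta)$ records on average. Machine 2 sees the output, so each changed value moves its law by at most $2\epsilon+\delta$ in total variation. The output distance is thus also at most $C\Delta(n\epsilon+1)$. For $\Delta=c\,r_0$ with $c$ small, one of these two bounds is at most $1/2$.

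\subsection{Grouping the machines}

From now on, $L=\nu\ge2$. We use a partition argument in the manner of \citet{CK}. Choose disjoint exposed sets $K_1,\dots,K_L$, and let $K_0$ contain the other machines. Let $\Pi$ be the sequence of messages between different groups. It contains the output.

A prefix of $\Pi$ equals $\varpi$ exactly when each group, given the incoming messages in $\varpi$, produces the outgoing messages in $\varpi$. The groups have independent randomness. For fixed data, this event therefore has probability
\begin{equation}\label{rect}
\prod_{l=0}^Lh_l(\varpi,\mathcal D_l),
\end{equation}
where $\mathcal D_l$ consists of the responses and the features of group $l$. A new message changes only its sender's factor.

The factor $h_l$ depends on $\varpi$ only through the messages entering or leaving $K_l$. So the conditional law of $\Pi$ given these messages does not depend on the features of $K_l$. For $l\ge1$, the coalition $\partial K_l$ sees all these messages. Hence \emph{the whole of $\Pi$ is $(\epsilon,\delta)$-private with respect to each $\bx_{ij}$ with $j\in K_1\cup\dots\cup K_L$.}

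\subsection{An information inequality}

The next lemma bounds the information in an interactive transcript by a sum of single-record terms. It does not use privacy. Martingales of posterior means were used for two parties by \citet{GSTW}, and separately concave potentials by \citet{LCV}. Here we use a potential built from matrices.

Let $\phi(\xi)=(\cos\pi\kappa\xi,\sin\pi\kappa\xi)_{1\le\kappa\le J}\in\mathbb R^{2J}$.

\begin{lemma}\label{lem:info}
Let $L\ge2$. Suppose that the only random data are finitely many independent uniform variables $\xi_{il}\in[-1,1]$, where group $l\in\{1,\dots,L\}$ holds the column $(\xi_{il})_i$. Let $s_i=C_i^\top\{\phi(\xi_{i1})\otimes\dots\otimes\phi(\xi_{iL})\}$ for fixed vectors $C_i$. Let $\xi_{-i}$ denote all rows other than $i$. Then
\[
\E\Big(\E\Big[\sum_is_i\,\Big|\,\Pi\Big]\Big)^2\le2^{L+1}\sum_i\sum_{l=1}^L\E\big(\E[s_i\mid\Pi,\xi_{-i},\xi_{il}]\big)^2 .
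\]
\end{lemma}

\begin{proof}
\emph{Step 1: matrices for one column.} Let $\mu$ be an absolutely continuous law of a column $(\xi_i)_i$. Stack the vectors $\phi(\xi_i)$ into $X$. Put
\[
a=\E_\mu X,\qquad \Omega=\E_\mu XX^\top,\qquad\Gamma=\Omega-aa^\top .
\]
Let $D$ be the block-diagonal part of $\Omega$, with one block per record. It is positive definite, because a nonzero trigonometric polynomial has finitely many zeros. Define
\[
Y=4D(\Gamma+D)^{-1}D,\qquad B=aa^\top+(\Gamma-D)(\Gamma+D)^{-1}(\Gamma-D)=\Omega-3D+Y .
\]
Then $B\succeq aa^\top$ and $0\preceq Y\preceq4D$. Under the uniform law, $a=0$ and $\Gamma=D$, so $B=0$. For any vector $u$,
\[
u^\top Yu=4\sup_v\{2v^\top Du-v^\top Dv-\mathrm{Var}_\mu(v^\top X)\}.
\]
The matrix $D$ is affine in $\mu$, and the variance is concave in $\mu$. Hence $Y$ is convex in $\mu$ for the order $\preceq$. Since $B-Y$ is affine, $B$ is convex too.

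\emph{Step 2: diagonal blocks.} Put $d_i=\E_\mu[\phi(\xi_i)\mid\xi_{-i}]$. We show that
\begin{equation}\label{diag}
B_{ii}\preceq2\,\E_\mu d_id_i^\top .
\end{equation}
Let $u$ be supported on block $i$. For a vector $v$ and a real number $b$, put
\[
g=b-v^\top a+\sum_{i'\ne i}v_{i'}^\top\phi(\xi_{i'}).
\]
Then $\E_\mu(g\,u^\top X)=b\,u^\top a+v^\top(\Gamma-D)u$, and therefore
\[
u^\top Bu=\sup_{b,v}\{2\E_\mu(g\,u^\top X)-b^2-v^\top(\Gamma+D)v\}.
\]
Since $g$ depends only on $\xi_{-i}$, we have $\E_\mu(g\,u^\top X)=\E_\mu(g\,u_i^\top d_i)$. Writing $g=\{b+v^\top(X-a)\}-v_i^\top\phi(\xi_i)$ gives $\E_\mu g^2\le2\{b^2+v^\top(\Gamma+D)v\}$. The expression in the supremum is thus at most
\[
2\E_\mu(g\,u_i^\top d_i)-\tfrac12\E_\mu g^2\le2\E_\mu(u_i^\top d_i)^2,
\]
which proves \eqref{diag}.

\emph{Step 3: the potential.} Write $\sum_is_i=\mathbf C^\top(X_1\otimes\dots\otimes X_L)$, where $X_l$ is the stacked vector of column $l$. Define
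\[
[A_1,\dots,A_L]=\mathbf C^\top(A_1\otimes\dots\otimes A_L)\mathbf C=\sum_{i,i'}C_i^\top\Big\{\bigotimes_l(A_l)_{ii'}\Big\}C_{i'} .
\]
This form is multilinear. On positive semidefinite arguments it is nonnegative and increasing in each argument. For column laws $\mu_1,\dots,\mu_L$ with matrices $B_l,Y_l,D_l$, put
\[
\Psi=[B_1,\dots,B_L]-\sum_{l=1}^L[B_1,\dots,B_{l-1},Y_l,B_{l+1},\dots,B_L].
\]
Fix all laws except $\mu_l$. The first term and the $l$-th subtracted term combine into a linear function of $B_l-Y_l$, which is affine in $\mu_l$. Every other subtracted term is convex in $\mu_l$, because $B_l$ is. So $\Psi$ is concave in each law separately. It vanishes at the prior, since $L\ge2$ and every term has a factor $B_l=0$.

By \eqref{rect}, the columns are independent given any prefix of $\Pi$, with absolutely continuous posterior laws. A message changes at most one of these laws, and the old law is the average of the new ones. Jensen's inequality, applied to each message, gives $\E\Psi\le0$ at the final posterior. Hence
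\[
\E[a_1a_1^\top,\dots,a_La_L^\top]\le\E[B_1,\dots,B_L]\le4\sum_l\E[B_1,\dots,B_{l-1},D_l,B_{l+1},\dots,B_L].
\]
The first expression is the left side of the lemma. In the last, $D_l$ is block-diagonal, so only the terms with $i=i'$ remain. Apply \eqref{diag} to the other $L-1$ factors. Term $(i,l)$ is then at most $2^{L-1}$ times the posterior second moment of
\[
C_i^\top\{d_{i1}\otimes\dots\otimes\phi(\xi_{il})\otimes\dots\otimes d_{iL}\}=\E[s_i\mid\Pi,\xi_{-i},\xi_{il}],
\]
where we again used the independence of the columns given $\Pi$.
\end{proof}

\subsection{The two distributions}

Choose one feature $\xi_l$ in each $K_l$, $1\le l\le L$, and put $S=L^{-1}\sum_l\xi_l$. Fix a smooth function $w$ supported in $[-2,2]$ with $w(y)=y$ on $[-1,1]$. Let $N=N_{L-1}$ and $J=\lfloor N^{1/4}\rfloor$. For a small constant $c_0$, set
\[
\Phi(u)=\sum_{\kappa=1}^J\frac{\cos(\pi L\kappa u)}\kappa,\qquad\theta_1=\frac{c_0}{\sqrt N},\qquad\Delta=\theta_1\Phi(0).
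\]
Then $\Delta\le c_0$ and $\Delta\gtrsim c_0r_{L-1}$. For $0\le\theta\le\theta_1$, let $P_\theta$ give $y$ the conditional distribution function
\[
F_0\{y-(1+\Delta)S\}+\theta f_*w(y)\Phi(y-S).
\]
Its density does not depend on $\theta$ for $|y|>2$. For $|y|\le2$ it equals $f_*\{1+\theta s(y,\xi)\}$, where
\begin{equation}\label{score}
s(y,\xi)=\frac{\partial}{\partial y}\{w(y)\Phi(y-S)\}=\mathrm{Re}\sum_{\kappa=1}^Jc_\kappa(y)\prod_{l=1}^Le^{-\ii\pi\kappa\xi_l}
\end{equation}
and $c_\kappa(y)=\{w'(y)/\kappa+\ii\pi Lw(y)\}e^{\ii\pi L\kappa y}$. Thus $|c_\kappa|\le C$, $|s|\le CJ$ and $|\partial s/\partial y|\le CJ^2$. Since $\theta_1J^2\le c_0$, a small $c_0$ ensures $|\theta s|\le1/2$ and $|\theta\,\partial s/\partial y|\le1$. Each $P_\theta$ is therefore a probability law. Its conditional density is bounded by $2f_*$, is $2f_*$-Lipschitz, and is at least $f_*/2$ on $[-2,2]$.

Under $P_0$, the conditional $\tau$-quantile is $(1+\Delta)S$. Under $P_{\theta_1}$ it is $S$, because the distribution function at $y=S$ equals $\tau-f_*\Delta S+f_*\Delta S$. Both laws lie in $\cP$, and their coefficient vectors are $\Delta/\sqrt L$ apart. Their error densities at zero are the constants $f_*$ and $f_*(1+\Delta)$, so $\bm H$ is diagonal in both.

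\subsection{Bounding the information}

Fix $\theta\in[0,\theta_1]$ and write $s_i=s(y_i,\xi_i)$. The columns are dependent given the responses. We restore independence by revealing some records, adapting the use of common randomness in the local bounds of \citet{HLPS}.

For the analysis only, mark each record independently with probability
\[
\frac{I_{(|y_i|\le2)}}{2(1+\theta s_i)} .
\]
Let $\mathcal F$ contain the marks, all responses, all features other than the $\xi_{il}$, and all unmarked records. Given $\mathcal F$, the $\xi_{il}$ of the marked records are independent and uniform. Moreover, the score of the sample is
\[
\sum_i\frac{s_i}{1+\theta s_i}=\E\Big[2\sum_{i\text{ marked}}s_i\,\Big|\,\text{data}\Big].
\]
The marks and $\Pi$ are independent given the data. So the Fisher information in $\Pi$ satisfies
\begin{equation}\label{fisher}
\mathcal I(\theta)\le4\,\E\Big(\E\Big[\sum_{i\text{ marked}}s_i\,\Big|\,\Pi,\mathcal F\Big]\Big)^2 .
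\end{equation}
By \eqref{score}, Lemma~\ref{lem:info} applies conditionally on $\mathcal F$.

We bound its term $(i,l)$. Condition on $\mathcal F$ and $\xi_{-i}$. Given $\Pi$, the entries of row $i$ are independent, with densities $\rho_1,\dots,\rho_L$ relative to the uniform law. All integrals below are against that law. The term equals $\E Q(\rho)$, where
\[
Q(\rho)=\int\rho_l(\xi_l)\Big\{\int s(y_i,\xi)\prod_{k\ne l}\rho_k(\xi_k)\,d\xi_k\Big\}^2d\xi_l .
\]
By Bayes' rule, $\rho_k(z)=\PP(\Pi=\varpi\mid\xi_{ik}=z)/\PP(\Pi=\varpi)$ at the observed $\varpi$. Averaging the privacy inequality shows that these two laws of $\Pi$ satisfy it in both directions. Hence
\[
\E\int(\rho_k-e^\epsilon)_+\le\delta,\qquad\E\int(e^{-\epsilon}-\rho_k)_+\le\delta .
\]
Let $\tilde\rho_k$ be $\rho_k$ clipped to $[e^{-\epsilon},e^\epsilon]$, so that $\E\int|\rho_k-\tilde\rho_k|\le2\delta$. After expanding the square, $Q$ integrates a kernel bounded by $CJ^2$ against $2L-1$ densities. Replacing them one at a time gives $\E|Q(\rho)-Q(\tilde\rho)|\lesssim J^2\delta$.

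Put $\hat\rho_k(\kappa)=\int\tilde\rho_k(z)e^{-\ii\pi\kappa z}dz$. Since $|\tilde\rho_k-1|\le2\epsilon$, Bessel's inequality gives $\sum_{\kappa\ge1}|\hat\rho_k(\kappa)|^2\le4\epsilon^2$. By \eqref{score} and orthogonality in $\xi_l$,
\[
Q(\tilde\rho)\le e^\epsilon\sum_{\kappa=1}^J|c_\kappa(y_i)|^2\prod_{k\ne l}|\hat\rho_k(\kappa)|^2\lesssim\epsilon^{2(L-1)} .
\]
This bound does not depend on $J$. Lemma~\ref{lem:info} and \eqref{fisher} now yield
\[
\mathcal I(\theta)\lesssim n\epsilon^{2(L-1)}+nJ^2\delta\lesssim N .
\]
The transcript takes finitely many values, with probabilities that are polynomials in $\theta$. By the Cauchy--Schwarz inequality, the total variation distance between its laws under $P_0$ and $P_{\theta_1}$ is at most
\[
\frac12\int_0^{\theta_1}\mathcal I(\theta)^{1/2}d\theta\le Cc_0 .
\]
This is at most $1/2$ for small $c_0$. The statement about estimators follows by testing which of the two coefficient vectors is nearer to the output.\qed

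\section{Proofs of Proposition \ref{prop} and Theorem \ref{th:main}}

Call an exposed set \emph{minimal} if it has no exposed proper subset. Minimal sets are connected. None equals $V$, since $V\setminus\{j\}$ is exposed. We use two facts.
\begin{enumerate}
\item[(F1)] If distinct minimal sets $K,K'$ meet, then $K'$ contains a machine of $\partial K$. Indeed, $K'$ is connected and is not contained in $K$.
\item[(F2)] If $h$ intersecting families contain all minimal sets, then $\gamma\le h-1$. Assign each connected exposed set to a family containing one of its minimal subsets, and use unit weights.
\end{enumerate}

\noindent\textbf{Part (b).}
Take disjoint minimal sets $K_1,\dots,K_\nu$. Every minimal set meets one of them. For each $l$ and each $u\in\partial K_l$, form the family consisting of $K_l$ and the minimal sets that meet $K_l$ and contain $u$. These are at most $t\nu$ intersecting families. By (F1) they contain all minimal sets, so $\gamma\le t\nu-1$.

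If at most $t$ machines disconnect $G$, two of the resulting components are disjoint exposed sets. If $m\le2t$, split $V$ into two nonempty sets of size at most $t$; both are exposed. In the remaining case, every exposed set satisfies $K\cup\partial K=V$. Then $|K|\ge m-t>m/2$, and $\nu=1$.

\medskip\noindent\textbf{Part (a).}
It suffices to show $\gamma\le\nu-1$. For $\cA_1$ this follows from (b), and for $\nu=1$ it was noted after Definition~\ref{def:nu}. For $\nu=m$, apply (F2) to the $m$ families of sets containing a given machine.

Let $G$ be a tree, and root it. Choose a connected exposed set whose top vertex is as deep as possible. Every connected exposed set that meets it contains this vertex. Remove the family of sets containing the vertex, and repeat with the remaining sets. The chosen sets are disjoint, so at most $\nu$ families are removed. Now apply (F2).

Let $\cA=\cA_2$. If meeting is a transitive relation on minimal sets, its classes are intersecting families with disjoint representatives, and (F2) applies. Otherwise, a minimal set $K$ meets two disjoint minimal sets $K_1,K_2$. By (F1), $\partial K=\{u_1,u_2\}$ with $u_l\in K_l$. The function $|\partial K|=|K\cup\partial K|-|K|$ is submodular, so
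\[
|\partial(K\cap K_1)|+|\partial(K\cup K_1)|\le4 .
\]
The first term is at least 3, by minimality. Hence $\partial(K\cup K_1)=\{u_2\}$, and likewise $\partial(K\cup K_2)=\{u_1\}$. Since $G$ is connected, $V=K\cup K_1\cup K_2$.

The set $K_1\setminus(K\cup\{u_1\})$ has all its outside neighbors in $\{u_1,u_2\}$, so it is empty by minimality of $K_1$. The same holds for $K_2$. Thus $V=K\cup\{u_1,u_2\}$, and every minimal set other than $K$ contains $u_1$ or $u_2$.

The minimal sets containing $u_2$ form an intersecting family. The remaining ones, other than $K$, contain $u_1$. They also meet $K$, because $\{u_1\}$ is a proper subset of $K_1$ and is not exposed. Together with $K$ they form a second intersecting family. Hence $\gamma\le1\le\nu-1$.

\medskip\noindent\textbf{Part (c).}
If $G$ has no cut vertex, then $\nu=1$ by (b). Otherwise, delete from each leaf block its cut vertex. The resulting interiors are disjoint and exposed, and there are at least two. A minimal set is a component of $G-u$ for some $u$. If $u$ is a cut vertex, this component contains an interior, since every branch of the block-cut tree ends in a leaf block. If not, it equals $V\setminus\{u\}$ and again contains an interior. So $\nu$ is the number of interiors.

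\medskip\noindent\textbf{Part (d).}
A set is exposed exactly when it has at least $m-t$ members. Let $\cJ_0$ consist of the exposed sets containing machine 1. For each other machine, take the exposed sets containing it, with weight $1/(m-t)$. This is a cover.\qed

\medskip
Theorem~\ref{th:main} follows from Theorems~\ref{th:up} and \ref{th:low} and part (a). For its last statement, note that at fixed $\epsilon$ every $r_a$ with $a\ge1$ has order $n^{-1/2}\log n$.

\section{Proof of Theorem \ref{th:inf}}

For (a), we have $\gamma=0$, so server 0 can release noisy averages of bounded functions of the rounded records. All bounds below are uniform over $\cP$.

Apply Theorem~\ref{th:up} to $\lfloor n^{3/4}\rfloor$ records. This gives a pilot $\tilde\bb$ with error $O_P(n^{-3/8})$. On further disjoint batches of that size, estimate the entries of $\bm\Sigma$, and the coordinates of $\bm g$ at $\tilde\bb$ and at its shifts by $h=n^{-3/16}$ along each axis. By C3), the Jacobian of $\bm g$ is Lipschitz and equals $\bm H$ at $\bb_0$. Finite differences therefore give
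\[
\hat{\bm H}-\bm H=O_P(h+n^{-3/8}/h)=O_P(n^{-3/16}).
\]
Use all the remaining $n'=n-o(n)$ records to estimate every coordinate of $\bm g(\tilde\bb)$, with budget $\epsilon/p$ per coordinate. The protocol is $(\epsilon,0)$-private by the proof of Theorem~\ref{th:up} and composition.

Rounding and noise contribute $O_P(1/n)$ to this last estimate $\hat{\bm g}$. Given the pilot, each coordinate of $\bx\{I_{(y\le\bx^\top\tilde\bb)}-I_{(e\le0)}\}$ has variance $O(\|\tilde\bb-\bb_0\|)$. Also, $\bm g(\tilde\bb)=\bm H(\tilde\bb-\bb_0)+O_P(n^{-3/4})$. Hence
\[
\hat{\bm g}=\frac1{n'}\sum_i\bx_i\{I_{(e_i\le0)}-\tau\}+\bm H(\tilde\bb-\bb_0)+o_P(n^{-1/2}).
\]
Set $\hat\bb=\tilde\bb-\hat{\bm H}^{-1}\hat{\bm g}$ and $\hat{\bm V}=\tau(1-\tau)\hat{\bm H}^{-1}\hat{\bm\Sigma}\hat{\bm H}^{-\top}$. The inverses exist with probability tending to one, because $\bm H\succeq\underline f\sigma_l\bm I$. Since $3/16+3/8>1/2$,
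\[
\hat\bb-\bb_0=-\bm H^{-1}\frac1{n'}\sum_i\bx_i\{I_{(e_i\le0)}-\tau\}+o_P(n^{-1/2}).
\]
The Lindeberg theorem for bounded summands proves (a).

For (b), use the two laws of Theorem~\ref{th:low}. Under either one, the region contains both coefficient vectors with probability at least $1-0.1-0.1-0.5=0.3$. Its expected diameter is therefore at least $0.3$ times their distance.\qed

\end{document}
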